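\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Dr}{\mathscr{D}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}
\title{A Direct Proof of the Capacity Theorem for Broadcast Channels with Two Deterministic Channel State Components Known at the Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kim and El Gamal's capacity theorem for the two-receiver, finite-alphabet broadcast channel in which an i.i.d.\ state, known only at the receivers, determines which of two fixed functions of the input each receiver observes. Once the states of the receivers are suitably coupled, three entropy identities show that the private message capacity region is a union of pentagons, one for each input pmf. The converse follows from Fano's inequality and the chain rule. It uses neither the \emph{UV} outer bound nor the Csisz\'ar sum identity, and there is no auxiliary random variable to optimize. Achievability is by Marton coding, as before. With one use of the sum identity, the argument also yields the capacity region with a common message.
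\end{abstract}

\section{Introduction}
Consider a sender with a finite input alphabet $\mathcal X$, two functions $f_1$ and $f_2$ on $\mathcal X$, and two receivers with outputs
\[
Y_j=f_{S_j}(X),\qquad j=1,2.
\]
The state $S=(S_1,S_2)\in\{1,2\}^2$ is i.i.d.\ over time and independent of the messages. The receivers observe the state sequence $S^n$, while the sender has no state information and no feedback. Write $p_j=\mathsf P\{S_j=1\}$ and $\bar p_j=1-p_j$, and label the receivers so that $p_1\ge p_2$. Receiver $j$ must recover a private message $M_j$ of rate $R_j$ and possibly a common message $M_0$ of rate $R_0$. The messages are independent and uniform, all rates are nonnegative, and the capacity region is defined as in~\cite{EGK}. This model is called the \emph{broadcast channel with two deterministic channel states} (BC-TDCS).

For $(p_1,p_2)=(1,0)$ it is the deterministic broadcast channel. Marton~\cite{Marton} and Pinsker~\cite{Pinsker} showed that its private message capacity region is the union over $p(x)$ of the pentagons
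\begin{equation}\label{det}
R_1\le H(Y_1),\qquad R_2\le H(Y_2),\qquad R_1+R_2\le H(Y_1,Y_2);
\end{equation}
see Qiu, Chen, and Poor~\cite{QCP} for a recent combinatorial treatment. Kim and El Gamal~\cite{KEG14,KEG15} determined the capacity region for all $(p_1,p_2)$. Their converse, the only earlier one we know, starts from the \emph{UV} outer bound~\cite{NEG}, which involves two auxiliary random variables and rests on the Csisz\'ar sum identity. They then bound $R_1+\lambda R_2$ by optimizing over an auxiliary random variable in each of four ranges of $\lambda$. With a common message, they start from the \emph{UVW} outer bound and treat six ranges of weights.

In this paper we show that the elementary converse for~\eqref{det} extends to every BC-TDCS. We couple $S_1$ and $S_2$ so that they agree as often as possible. Given the state, each output then carries at least a fixed fraction of the joint entropy of the two outputs, whatever the input pmf. This tilts the first two sides of~\eqref{det}, and the corners of the resulting pentagon are exactly the points reached by Marton coding and by serving one receiver alone.

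The tools we use are known. Letting the receivers cooperate under a well-chosen coupling is Sato's idea~\cite{Sato}, and Lin et al.~\cite{Lin} use couplings of fading states to identify degraded channels. The chain rule step~\eqref{leak} below is the argument behind the entropy leakage lemma of Vahid, Maddah-Ali, and Avestimehr~\cite{VMA}; see in particular its version for erasure broadcast channels in~\cite[Claim~5.1]{VLW}. The choice of codes is that of~\cite{KEG14}. Our contribution is the observation that, for the coupled channel, the identities~\eqref{id} make these simple bounds tight.

In Section~\ref{sec:det} we prove the private message theorem~\cite[Theorem~1]{KEG15}, including its restriction to a set of maximizing input pmfs. We also obtain a description of the region that needs no convex hull. The extension to a common message~\cite[Theorem~2]{KEG15} is stated at the end of that section and proved in Appendix~\ref{app:common}. The results of~\cite{KEG15} on noisy components are not considered here.

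\section{Deterministic channel state components}\label{sec:det}
We abbreviate $f_j(X)$ to $f_j$ and put
\[
\alpha=\bar p_1/\bar p_2,\qquad \beta=p_2/p_1,
\]
with $0/0=1$. Thus $\alpha,\beta\in[0,1]$, $\bar p_1=\alpha\bar p_2$, and $p_2=\beta p_1$.

\begin{theorem}[private message capacity region]\label{thm:private}
Let $\Cr$ be the private message capacity region of a BC-TDCS with $p_1\ge p_2$.

(i) $\Cr$ is the set of pairs $(R_1,R_2)$ such that, for some $p(x)$,
\begin{equation}\label{region}
\begin{split}
R_1+\alpha R_2&\le p_1H(f_1)+\bar p_1H(f_2),\\
\beta R_1+R_2&\le p_2H(f_1)+\bar p_2H(f_2),\\
R_1+R_2&\le p_2H(f_1)+\bar p_1H(f_2)+(p_1-p_2)H(f_1,f_2).
\end{split}
\end{equation}

(ii) \textnormal{(Kim and El Gamal~\cite{KEG14,KEG15})} $\Cr=\co\big(\Rr_1\cup\{(C_1,0),(0,C_2)\}\big)$. Here $C_j=\max_{p(x)}I(X;Y_j|S)$, and $\Rr_1$ is the set of pairs such that
\begin{equation}\label{marton}
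\begin{split}
R_1&\le I(f_1;Y_1|S),\\
R_2&\le I(f_2;Y_2|S),\\
R_1+R_2&\le I(f_1;Y_1|S)+I(f_2;Y_2|S)-I(f_1;f_2)
\end{split}
\end{equation}
for some $p(x)\in\Pc$. The set $\Pc$ consists of all pmfs that maximize
\begin{align*}
&I(f_1;Y_1|S)+\lambda\big(I(f_2;Y_2|S)-I(f_1;f_2)\big)&&\text{for some }\alpha\le\lambda\le1,\text{ or}\\
&I(f_1;Y_1|S)-I(f_1;f_2)+\nu I(f_2;Y_2|S)&&\text{for some }1\le\nu\le1/\beta.
\end{align*}
When $\beta=0$, the endpoint $\nu=\infty$ stands for maximizing $I(f_2;Y_2|S)$.
\end{theorem}

\begin{proof}
Given $S_j^n$, the other state sequence is independent of the messages and $Y_j^n$ jointly, so it is of no use to receiver $j$. Hence the capacity region depends on the pmf of $S$ only through $p_1$ and $p_2$, and we may take
\begin{equation}\label{coupling}
p_S(1,1)=p_2,\qquad p_S(1,2)=p_1-p_2,\qquad p_S(2,2)=\bar p_1.
\end{equation}
Let $Z=(Y_1,Y_2)$ and
\[
a=p_1H(f_1|f_2),\qquad b=\bar p_2H(f_2|f_1),\qquad c=I(f_1;f_2).
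\]
The three right-hand sides of~\eqref{region} are then
\begin{equation}\label{id}
H(Y_1|S)=a+\alpha b+c,\qquad H(Y_2|S)=\beta a+b+c,\qquad H(Z|S)=a+b+c.
\end{equation}
So for fixed $p(x)$, the region~\eqref{region} is the possibly degenerate pentagon $\Pi(a,b,c)$ whose corners are the origin and
\[
v_1=(a+\alpha b+c,\,0),\quad v_2=(a+c,\,b),\quad v_3=(a,\,b+c),\quad v_4=(0,\,\beta a+b+c).
\]
Indeed, these points satisfy all three inequalities, and the first, third, and second are tight along $v_1v_2$, $v_2v_3$, and $v_3v_4$, respectively. Note also a symmetry: exchanging both the receivers and the components preserves the form of~\eqref{coupling} and exchanges $(a,\alpha)$ with $(b,\beta)$.

\emph{Achievability.} The points $v_1=(I(X;Y_1|S),0)$ and $v_4=(0,I(X;Y_2|S))$ are in $\Cr$ by point-to-point coding. Marton's inner bound~\cite{Marton}, with auxiliary random variables $f_1$ and $f_2$, states that for every $p(x)$ the pairs satisfying~\eqref{marton} are in $\Cr$ (the code is recalled in Remark~\ref{rem:code}). Since $I(f_1;Y_1|S)=a+c$ and $I(f_2;Y_2|S)=b+c$, these pairs include $v_2$ and $v_3$. Time sharing gives the whole pentagon.

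\emph{Converse.} By~\eqref{id}, every input pmf satisfies
\begin{equation}\label{fraction}
H(Y_1|S)\ge\alpha H(Z|S).
\end{equation}
Consider a sequence of codes with vanishing probability of error. The state at time $i$ is independent of the collection formed by $X_i$, $Z^{i-1}$, $M_1$, and the states at all other times. We may therefore apply~\eqref{fraction} to the conditional pmf of $X_i$ given the rest of this collection, which yields
\begin{equation}\label{leak}
H(Y_1^n|M_1,S^n)\ge\sum_{i=1}^nH(Y_{1i}|Z^{i-1},M_1,S^n)\ge\alpha\sum_{i=1}^nH(Z_i|Z^{i-1},M_1,S^n)=\alpha H(Z^n|M_1,S^n).
\end{equation}
By Fano's inequality, for some $\epsilon_n\to0$,
\begin{align*}
n(R_1-\epsilon_n)&\le I(M_1;Y_1^n|S^n)=H(Y_1^n|S^n)-H(Y_1^n|M_1,S^n),\\
n(R_2-\epsilon_n)&\le I(M_2;Z^n|M_1,S^n)\le H(Z^n|M_1,S^n).
\end{align*}
Adding $\alpha$ times the second line to the first and using~\eqref{leak}, we obtain the first of the bounds
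\begin{equation}\label{nletter}
\begin{split}
n(R_1+\alpha R_2-2\epsilon_n)&\le H(Y_1^n|S^n),\\
n(\beta R_1+R_2-2\epsilon_n)&\le H(Y_2^n|S^n),\\
n(R_1+R_2-2\epsilon_n)&\le H(Z^n|S^n).
\end{split}
\end{equation}
The second follows by symmetry, and the third is Fano's inequality for $(M_1,M_2)$. By subadditivity and concavity of entropy, the right-hand sides are at most $n$ times those of~\eqref{region} for $p(x)=\frac1n\sum_ip_{X_i}(x)$. Since the set of input pmfs is compact, letting $n\to\infty$ proves (i).

\emph{Restriction to $\Pc$.} Let $\Dr$ be the convex hull in (ii). It is contained in $\Cr$ by the achievability argument, and it is closed under decreasing either rate. It thus suffices to show that every Pareto optimal point $r$ of the compact convex set $\Cr$ lies in $\Dr$. Such a point maximizes a weighted sum of the rates over $\Cr$, which by symmetry we may take to be $R_1+\lambda R_2$ with $0\le\lambda\le1$. By (i), $r$ lies in the pentagon of some $p(x)$.

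If $\lambda<\alpha$, then $r_1+\alpha r_2\le C_1\le r_1+\lambda r_2$, so $r=(C_1,0)$. Otherwise $R_1+\lambda R_2$ is a convex combination of $R_1+\alpha R_2$ and $R_1+R_2$, both of which are maximized over the pentagon at $v_2$. Hence $v_2$ also maximizes $R_1+\lambda R_2$ over $\Cr$. As $\Cr$ contains the corner $v_2$ of every pentagon, $p(x)$ maximizes $a+c+\lambda b$, so $p(x)\in\Pc$. All the corners of its pentagon then lie in $\Dr$, and so does $r$.
\end{proof}

\begin{remark}\label{rem:code}
Only the simplest Marton code is needed above. To approach $v_2$, fix $\tilde R>c$. Draw $2^{nR_1}$ sequences i.i.d.\ from the pmf of $f_1$ and, independently, $2^{nR_2}$ bins of $2^{n\tilde R}$ sequences i.i.d.\ from the pmf of $f_2$. By the covering lemma~\cite[Ch.~3]{EGK}, with high probability bin $M_2$ contains a sequence jointly typical with sequence $M_1$. Each pair of symbols in these two sequences equals $(f_1(x),f_2(x))$ for some $x$, and the sender transmits that $x$. The sequences belonging to the other messages are independent of the outputs. By the packing lemma~\cite[Ch.~3]{EGK}, joint typicality decoding therefore succeeds if $R_1<a+c$ and $R_2+\tilde R<b+c$. (A receiver with zero rate need not decode.) The corner $v_3$ is symmetric.
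\end{remark}

The following example illustrates the role of the coupling.

\begin{example}[Finite-field BC-TDCS~\cite{KEG15}]
Let $f_1$ and $f_2$ be linearly independent linear forms on $\mathcal X=\mathbb F_K^2$. The uniform pmf maximizes all three right-hand sides of~\eqref{region} at once, so $\Cr=\Pi(p_1\log K,\bar p_2\log K,0)$. In particular, the sum capacity is $(p_1+\bar p_2)\log K$. For $p_1=p_2=1/2$ this equals $\log K$, whereas with independent states in place of~\eqref{coupling} the bound $H(Z|S)$ would be $\frac32\log K$.
\end{example}

We now add a common message. For a pmf $p(u_0,u_1,u_2,x)$ on finite alphabets, let $m=\min\{I(U_0;Y_1|S),I(U_0;Y_2|S)\}$. Marton's inner bound with a common message~\cite{Marton,GP} (see~\cite[Theorem~1]{GLN} for this form) states that the capacity region contains all triples such that
\begin{equation}\label{marton0}
\begin{split}
R_0&\le m,\\
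R_0+R_j&\le I(U_0;Y_j|S)+I(U_j;Y_j|U_0,S),\qquad j=1,2,\\
R_0+R_1+R_2&\le m+I(U_1;Y_1|U_0,S)+I(U_2;Y_2|U_0,S)-I(U_1;U_2|U_0).
\end{split}
\end{equation}

\begin{theorem}[capacity region with a common message]\label{thm:common}
The capacity region of a BC-TDCS with $p_1\ge p_2$ is equal to each of the following sets.

(i) The set of triples $(R_0,R_1,R_2)$ such that, for some $p(u_0,x)$ and with $S$ distributed as in~\eqref{coupling},
\begin{equation}\label{region0}
\begin{split}
R_0&\le m,\\
R_0+R_1+\alpha R_2&\le m+H(Y_1|U_0,S),\\
R_0+\beta R_1+R_2&\le m+H(Y_2|U_0,S),\\
R_0+R_1+R_2&\le m+H(Y_1,Y_2|U_0,S).
\end{split}
\end{equation}

(ii) \textnormal{(Kim and El Gamal~\cite{KEG15})} The convex hull of the triples that satisfy~\eqref{marton0} for some $p(u_0,x)$ with $(U_1,U_2)$ equal to $(X,\emptyset)$, $(f_1,f_2)$, or $(\emptyset,X)$.
\end{theorem}
Appendix~\ref{app:common} derives this from the same pentagon and the same three bounds.

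\section{Conclusion}
Under the coupling~\eqref{coupling}, the private message capacity region of the BC-TDCS is governed by the same three entropies as that of the deterministic broadcast channel, now conditioned on the state. Two sides of the pentagon are tilted, by amounts that do not depend on the input pmf. This is why the converse needs no auxiliary random variable. It also accounts for the three choices of $(U_1,U_2)$ found by Kim and El Gamal: they give the corners of the pentagon.

\appendices
\section{Proof of Theorem~\ref{thm:common}}\label{app:common}
As before, we may assume~\eqref{coupling}. By Marton's inner bound and time sharing, set (ii) lies in the capacity region. We show that set (i) lies in set (ii), and that the capacity region lies in set (i).

\emph{Achievability.} Fix $p(u_0,x)$ and $R_0\le m$, and let $d=m-R_0$. Define $a,b,c$ as before, but conditioned on $U_0$, so that~\eqref{id} holds conditioned on $U_0$. Then~\eqref{region0} says that $(R_1,R_2)\in\Pi(a,b,c+d)$. For $(U_1,U_2)=(f_1,f_2)$, the inequalities~\eqref{marton0} hold whenever
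\[
R_1\le a+c+d,\qquad R_2\le b+c+d,\qquad R_1+R_2\le a+b+c+d.
\]
This covers the origin and the corners $v_2$ and $v_3$ of $\Pi(a,b,c+d)$. The remaining corners, $(H(Y_1|U_0,S)+d,0)$ and $(0,H(Y_2|U_0,S)+d)$, satisfy~\eqref{marton0} for $(X,\emptyset)$ and $(\emptyset,X)$, respectively. Hence set (i) lies in set (ii).

\emph{Converse.} The derivation of~\eqref{nletter} remains valid with every term conditioned on $M_0$, and gives
\begin{equation}\label{nletter0}
\begin{split}
n(R_1+\alpha R_2-2\epsilon_n)&\le H(Y_1^n|M_0,S^n),\\
n(\beta R_1+R_2-2\epsilon_n)&\le H(Y_2^n|M_0,S^n),\\
n(R_1+R_2-2\epsilon_n)&\le H(Z^n|M_0,S^n).
\end{split}
\end{equation}
We reduce these entropies to single letters by the standard method of Csisz\'ar and K\"orner~\cite{CK}. Let $W_i=(M_0,Y_1^{i-1},Y_{2,i+1}^n)$, and let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $(X,S,Y_1,Y_2)$ be the channel variables at time $Q$, and let $U_0$ consist of $Q$, $W_Q$, and the states at all times other than $Q$. Then $S$ is independent of $(U_0,X)$. The sum identity is the telescoping sum over $i$ of
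\[
H(Y_1^i,Y_{2,i+1}^n|M_0,S^n)-H(Y_1^{i-1},Y_{2,i}^n|M_0,S^n)=H(Y_{1i}|W_i,S^n)-H(Y_{2i}|W_i,S^n).
\]
It shows that a single number $t$ satisfies
\begin{equation}\label{shift}
\tfrac1nH(Y_j^n|M_0,S^n)=t+H(Y_j|U_0,S),\qquad j=1,2.
\end{equation}
Since conditioning reduces entropy, the chain rule gives both $t\ge0$ and $H(Y_2^n|Y_1^n,M_0,S^n)\le\sum_iH(Y_{2i}|Y_{1i},W_i,S^n)$. Combining the latter with~\eqref{shift} for $j=1$, we have
\begin{equation}\label{shiftZ}
\tfrac1nH(Z^n|M_0,S^n)\le t+H(Y_1,Y_2|U_0,S).
\end{equation}
Finally, by Fano's inequality and~\eqref{shift},
\[
R_0-\epsilon_n\le\tfrac1nI(M_0;Y_j^n|S^n)\le H(Y_j|S)-H(Y_j|U_0,S)-t,\qquad j=1,2,
\]
so $0\le t\le m-R_0+\epsilon_n$. Substituting~\eqref{shift}, \eqref{shiftZ}, and this bound into~\eqref{nletter0} shows that all of~\eqref{region0} holds to within $3\epsilon_n$.

It remains to pass to the limit. The right-hand sides of~\eqref{region0} are continuous functions of the vector $(p_X,a,b,c)$, which is the average over $u_0$ of a continuous function of $p(x|u_0)$. The possible values of this vector thus form the convex hull of a compact set in a finite-dimensional space, and this hull is compact. Letting $n\to\infty$ along a convergent subsequence gives~\eqref{region0} for some $p(u_0,x)$. The same compactness shows that set (i) is closed, so it contains the capacity region. \qed

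\end{document}
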